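# A Short Proof of the Asymptotic Optimality of CuSum with Adaptive Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax change detection is considered for sensors that may transmit only a fraction of their observations. Ren, Johansson, Shi and Shi showed that their CuSum adaptive censoring (CuSum-AC) algorithm is asymptotically optimal under every positive communication budget. A short, self-contained proof of this theorem is given. One formula for the mean delay yields both the equalizer property and the delay bound. The false alarm constraint follows from a martingale, and the communication constraint from a one-step inequality and a survival bound. No renewal theory is used. One hypothesis of the original theorem is removed, and the communication rate is bounded linearly in the censoring parameter, uniformly in the alarm threshold.

## I. Introduction

*Background and Motivations:* Suppose that the density of independent observations switches from $f_0$ to $f_1$ at an unknown time. If the mean time to a false alarm must be at least $\zeta$, the best worst-case delay is asymptotic to $\ln\zeta/\mathbf I(f_1\|f_0)$, and the cumulative sum (CuSum) algorithm attains it [2], [3]. A battery-powered sensor, however, cannot afford to report every observation. In the CuSum-AC algorithm of Ren, Johansson, Shi and Shi [1], the sensor censors its data while the detection statistic is small and reports everything otherwise. The main result of [1], its Theorem 2, says that this costs nothing to first order, however small the pre-change communication budget is.

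*Related Literatures and Contributions:* The proof in [1] follows the analysis of data-efficient CuSum by Banerjee and Veeravalli [4]. It cuts the trajectory into sequential probability ratio tests, conditions on their outcomes, and compares the algorithm with three auxiliary detectors. It also draws on a lemma of [4], random walk results from [5], the alternating renewal theorem and the known performance of CuSum. We know of no other proof for this algorithm.

Related switching rules are studied in [6]–[9]. The closest short analysis is that of Lubenia and Banerjee [8], [9], but it does not cover CuSum-AC. Their algorithms cap the time spent in each visit to the cheap mode, and their alarm threshold is measured from the switching level. Their cost, like that of [6], also omits the conditioning on no false alarm that appears in [1].

The proof given here has three parts.

1. *Delay.* Deleting the censored slots leaves an ordinary CuSum. This idea appears in [6], [8], [9] and is implicit in [1]. We charge each deleted stretch to the slot before it and obtain an exact formula. The formula is monotone in the initial state, and a geometric series bounds its extra terms.
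2. *False alarms.* The standard Shiryaev–Roberts martingale (see [10]) applies directly. It replaces the comparison of detectors in [1], and removes the hypothesis that this comparison required.
3. *Communication.* We bound an exponential moment of the number of transmissions and handle the conditioning by Jensen's inequality. The moment bound is a multiplicative drift inequality of the kind studied in [11], verified here by hand.

For the matching lower bound we reproduce the short change-of-measure argument of Lai [12]. No result on change detection is then used without proof.

*Organizations:* Sections II and III recall the problem and the algorithm. Section IV states the results, Section V treats several sensors, and Section VI evaluates two examples. Section VII concludes. The Appendices contain the proofs.

*Notations:* We write $x^+=\max\{x,0\}$, and $\mathbf 1_A$ for the indicator of $A$. The switching threshold, called $a_1$ in [1], is denoted by $b$.

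## II. Problem Setup

Under $\mathbb P_\nu$, the real observations $X_1,X_2,\ldots$ are independent, with density $f_0$ before time $\nu$ and $f_1$ from time $\nu$ on. Under $\mathbb P_\infty$ they all have density $f_0$.

In slot $k$ the sensor applies a censoring strategy $\psi_k:\mathbb R\to\{0,1\}$ and transmits $X_k$ if $\gamma_k=\psi_k(X_k)$ equals $1$. The decision maker knows $\mathcal I_k=(\gamma_j,\gamma_jX_j)_{j\le k}$ and selects $\psi_k$ from $\mathcal I_{k-1}$. For a policy $\Psi=(\psi_k)$ and a stopping time $T$ of $(\mathcal I_k)$, Lorden's delay and the communication rate are

$$d_L(T,\Psi)=\sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_\nu\big[(T-\nu+1)^+\mid\mathcal I_{\nu-1}\big],$$

$$r(\Psi)=\limsup_{n\to\infty}\frac1n\,\mathbb E_\infty[N_n\mid T\ge n],\qquad N_n=\sum_{k=1}^n\gamma_k .$$

**Problem 1.** Given $\zeta\ge1$ and $0<\epsilon\le1$, minimize $d_L(T,\Psi)$ subject to

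$$\mathbb E_\infty[T]\ge\zeta,\qquad r(\Psi)\le\epsilon. \tag{1}$$

The only assumption is that of [1].

**Assumption 1.** The Kullback–Leibler divergences $I=\mathbf I(f_1\|f_0)$ and $\mathbf I(f_0\|f_1)$ are positive and finite.

In particular, the two laws are distinct and have the same null sets.

## III. CuSum-AC Algorithm

The algorithm has thresholds $0<b<a$ and a parameter $0<\epsilon_1\le1$. Among the strategies that transmit with pre-change probability $\epsilon_1$, let $\psi^*$ maximize the post-censoring divergence of $f_1$ from $f_0$. The log-likelihood ratios without and with censoring are

$$Z_k=\ln\frac{f_1(X_k)}{f_0(X_k)},\qquad
Y_k=\begin{cases}Z_k,&\psi^*(X_k)=1,\\[1mm] \ln\dfrac{\mathbb P_1\{\psi^*(X_1)=0\}}{1-\epsilon_1},&\psi^*(X_k)=0.\end{cases}$$

Thus the maximized divergence is $\mathbb E_1[Y_1]$.

The detection statistic starts at $s_0=0$. If $s_{k-1}\ge b$, slot $k$ is *uncensored* and $X_k$ is sent. Otherwise the slot is *censored* and $\psi^*$ is used. The update is

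$$s_k=\begin{cases}(s_{k-1}+Z_k)^+,&s_{k-1}\ge b,\\ \min\{b,\,(s_{k-1}+Y_k)^+\},&s_{k-1}<b,\end{cases}\tag{2}$$

and the alarm time is $T_c=\inf\{k:s_k\ge a\}$. From now on $\Psi$ denotes this policy. We let (2) continue after the alarm, so that $(s_k,\gamma_k)$ does not depend on $a$.

## IV. Performance Analysis

### A. Supporting Definitions

Put $S_j=Z_1+\cdots+Z_j$. By direct integration and the Cauchy–Schwarz inequality,

$$\mathbb E_\infty[e^{Z_1}]=\mathbb E_\infty[e^{Y_1}]=1,\qquad
\rho:=\mathbb E_\infty[e^{Z_1/2}]=\mathbb E_1[e^{-Z_1/2}]=\int\!\sqrt{f_0f_1}<1. \tag{3}$$

For $y\in\mathbb R$, let $h(y)$ be the $\mathbb P_1$-mean time that (2), started at $y^+$, takes to enter $[b,\infty)$. Then $h=0$ on $[b,\infty)$. The second line of (2) is monotone in $s_{k-1}$, so $h$ is nonincreasing, with maximum $H=h(0)$.

This maximum is finite. Since the pre-change law has no atoms, some sending region of probability $\epsilon_1$ meets $\{f_1>f_0\}$ in a set of positive measure. That region gives a positive divergence, so $\mathbb E_1[Y_1]>0$. Hence $\mathbb P_1\{Y_1\ge u\}>0$ for some $u>0$. A block of $\lceil b/u\rceil$ such increments ends any stretch of censored slots, and the number of blocks until one occurs is geometric. The same reasoning shows that censored stretches end almost surely under $\mathbb P_\infty$.

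### B. Equalizer Rule and Asymptotic Optimality

**Theorem 1.** *Let $0<b<a<\infty$ and $0<\epsilon_1\le1$. For every $\nu\ge1$,*

$$\operatorname{ess\,sup}\ \mathbb E_\nu\big[(T_c-\nu+1)^+\mid\mathcal I_{\nu-1}\big]=\mathbb E_1[T_c]=d_L(T_c,\Psi).$$

*If $\tau$ is the alarm time of the ordinary CuSum with threshold $a-b$, then*

$$d_L(T_c,\Psi)\le\mathbb E_1[\tau]+\frac H{1-\rho}. \tag{4}$$

The next lemma shows that every communication budget can be met.

**Lemma 1.** *There is a finite $C\ge1$, depending only on $f_0,f_1$ and $b$, such that $r(\Psi)\le C\epsilon_1$ for all $\epsilon_1\in(0,1]$ and all $a\in(b,\infty]$.*

Let $\mathcal E(b,\epsilon)$ be the set of all $\epsilon_1\in(0,1]$ for which $r(\Psi)\le\epsilon$ holds for every $a>b$. By Lemma 1, it contains $(0,\epsilon/C]$. We can now state the main theorem.

**Theorem 2.** *Fix $0<\epsilon\le1$, $b>0$ and $\epsilon_1\in\mathcal E(b,\epsilon)$. Whenever $a=\ln\zeta>b$, the CuSum-AC algorithm satisfies both constraints in (1). As $\zeta\to\infty$,*

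$$d_L(T_c,\Psi)=\frac{\ln\zeta}{I}\,(1+o(1)),$$

*and the optimal value of Problem 1 has the same asymptotic form.*

**Remark 1.** Theorem 2 of [1] assumes $\epsilon_1\in\mathcal E^*=\mathcal E\cap\mathcal E'$. There $\mathcal E$ is a set on which the rate constraint holds for all $a$, so that theorem is contained in the one above.

The further condition $\epsilon_1\in\mathcal E'$ is not needed here, but it too holds for all small $\epsilon_1$. It concerns the statistic started at $b$ under $\mathbb P_\infty$ and conditioned to fall below $b$ before passing $a$. For every $a$, the ensuing censored stretch must have mean length at least a finite constant that does not depend on $\epsilon_1$. Choose $u\in(0,b)$ with $p=\mathbb P_\infty\{Z_1<-u\}>0$, and take $\delta$ as in (6) below. With probability at least $pe^{-u}$, the first slot ends below $b-u$ and the next $\lfloor u/\delta\rfloor$ slots are silent. The mean is therefore at least $pe^{-u}\lfloor u/\delta\rfloor$, which tends to infinity as $\epsilon_1\to0$.

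**Remark 2.** The rate calculation in [1] conditions each cycle separately on raising no alarm. Passing from this to the condition $T_c\ge n$ requires an argument, since the number of cycles up to time $n$ is random. Appendix B works with the event $\{T_c\ge n\}$ itself.

## V. Extension to Sensor Networks

Consider $M$ independent sensors with a common change time and densities $f_{0,i},f_{1,i}$ that satisfy Assumption 1. In a censored slot, sensor $i$ uses its optimal strategy with parameter $\epsilon_{i,1}\in(0,1]$. The fusion center runs (2), with $Z_k$ and $Y_k$ summed over the sensors. The communication rate is averaged over the sensors.

**Theorem 3.** *Theorem 1, Lemma 1 and Theorem 2 hold for the network, with*

$$I=\sum_{i=1}^M\mathbf I(f_{1,i}\|f_{0,i}),\qquad \epsilon_1=1-\prod_{i=1}^M(1-\epsilon_{i,1}),$$

*and with $\mathcal E(b,\epsilon)$ read as the corresponding set of parameter vectors.*

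Indeed, let $\gamma_k$ indicate that at least one sensor transmits, which can only increase the rate. Then $Z_k$ is the log-likelihood ratio of the vector observation. The only facts about censoring used in the proofs are (3), (6) and $\mathbb E_1[Y_1]>0$, and these hold by independence. This recovers Theorems 3 and 4 of [1], where the divergence in the latter should be read as the sum above.

## VI. Numerical Examples

*Example 1.* The simulations in [1] use three sensors, each changing from $\mathcal N(0,1)$ to $\mathcal N(0.5,1)$. Here $I=3/8$ and $\rho=e^{-3/32}$. By (4), the delay exceeds that of the ordinary CuSum by at most $11.2H$, for every $a$.

*Example 2.* Silence can raise the statistic. Let $f_0=1$ on $[0,1]$, and let $f_1$ equal $0.1$ on $[0,0.1]$ and $1.1$ on $(0.1,1]$. For $\epsilon_1=0.1$, sending on $[0,0.1]$ loses no information and is therefore optimal. Each silent slot then has the positive increment $\ln1.1$. Step 2 of Appendix B allows for this.

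## VII. Conclusion and Future Work

The optimality of CuSum-AC has been derived from an exact delay formula and elementary martingale bounds, with one hypothesis fewer than in [1]. The constant in Lemma 1 is explicit but conservative. A sharper one would allow $\epsilon_1$ to be chosen efficiently without simulation.

## Appendix A: Proof of Theorem 1

For $0\le x<a$, let $D(x)$ be the $\mathbb P_1$-mean of $T_c$ when $s_0=x$. Define a CuSum with floor $b$ by

$$w_0=\max\{b,x\},\qquad w_j=\max\{b,\,w_{j-1}+Z_j\},\qquad \tau_x=\inf\{j:w_j\ge a\}.$$

Note that $\tau_0=\tau$. We claim that

$$D(x)=h(x)+\mathbb E_1\Bigg[\sum_{j=1}^{\tau_x}\big(1+h(w_{j-1}+Z_j)\big)\Bigg]. \tag{5}$$

The observations are i.i.d., and the past determines the type of each slot. So the law of (2) is unchanged if the $j$th uncensored slot uses $Z_j$ and the censored slots use an independent sequence of observations. Every censored stretch ends exactly at $b$. By induction, the $j$th uncensored slot therefore moves the statistic from $w_{j-1}$ to $(w_{j-1}+Z_j)^+$. Given the sequence $(Z_j)$, the possibly empty censored stretch after this slot has mean length $h(w_{j-1}+Z_j)$. The alarm occurs at $j=\tau_x$, where this term is zero. Adding the initial stretch, of mean length $h(x)$, gives (5).

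Increasing $x$ cannot decrease any $w_j$. Hence it cannot increase $\tau_x$ or any term of (5), and $D(x)\le D(0)$. By the Markov property,

$$\mathbb E_\nu\big[(T_c-\nu+1)^+\mid\mathcal I_{\nu-1}\big]=D(s_{\nu-1})\,\mathbf 1_{\{T_c\ge\nu\}}\le D(0).$$

Equality holds when $Y_1,\ldots,Y_{\nu-1}\le0$. This event has positive probability because $\mathbb E_\infty[e^{Y_1}]=1$, which proves the first assertion.

Finally, $w_{j-1}+Z_j\ge b+S_j$, so

$$h(w_{j-1}+Z_j)\le H\,\mathbf 1_{\{S_j<0\}}\le He^{-S_j/2}.$$

By (3) and (5), $D(0)\le H+\mathbb E_1[\tau]+H\sum_{j\ge1}\rho^j$, which is (4). ∎

## Appendix B: Proof of Lemma 1

Since $r(\Psi)\le1$, it suffices to treat $\epsilon_1\le\min\{1/2,\,b/4\}$. Put $\delta=-\ln(1-\epsilon_1)$, so that $\epsilon_1\le\delta\le2\epsilon_1\le b/2$. In a censored slot, by the definition of $Y_k$,

$$\mathbb P_\infty\{\gamma_k=0\mid\mathcal I_{k-1}\}=e^{-\delta},\qquad\text{and}\qquad Y_k\le\delta\ \text{ if }\gamma_k=0. \tag{6}$$

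*Step 1: an exponential moment.* Choose $K>0$ so large that $\lambda=(\rho+e^{-Kb})^{-1}>1$, and set

$$V(x)=\exp\big(x/2-K(b-x)^+\big),\qquad B=K+\lambda e^{(K+1)b}.$$

The function $\ln V$ is increasing, with slope at most $K+1$. We claim that, with $x=s_{k-1}$,

$$\mathbb E_\infty\big[\lambda^{\gamma_k}V(s_k)\mid\mathcal I_{k-1}\big]\le e^{B\delta}\,V(x). \tag{7}$$

If $x\ge b$, then $V(x)=e^{x/2}\ge1$ and $V(s_k)\le V(0)+e^{(x+Z_k)/2}$. The left side of (7) is thus at most $\lambda\big(e^{-Kb}+\rho V(x)\big)\le V(x)$.

If $x<b$, silence raises the statistic by at most $\delta$, and a transmission raises it by at most $b$. The left side is thus at most

$$\big(e^{-\delta}e^{(K+1)\delta}+\delta\lambda e^{(K+1)b}\big)V(x)\le e^{K\delta}\big(1+\delta\lambda e^{(K+1)b}\big)V(x)\le e^{B\delta}V(x).$$

Iterating (7) and using $V(s_n)\ge V(0)=V(s_0)$ gives $\mathbb E_\infty[\lambda^{N_n}]\le e^{B\delta n}$.

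*Step 2: survival.* Let $m=\lfloor b/(2\delta)\rfloor\ge b/(4\delta)$. Starting from $0$, the first $m$ slots are silent with probability $e^{-m\delta}\ge e^{-b/2}$, and the statistic then stays in $[0,b/2]$.

To go on to $b$ before visiting $0$, some partial sum of the subsequent $Y_k$ must reach $b/2$. By (3), the exponentials of these sums form a nonnegative martingale of mean one. Ville's maximal inequality says that such a martingale ever reaches $t$ with probability at most $1/t$, which here is $e^{-b/2}$.

So, with probability at least $q=e^{-b/2}(1-e^{-b/2})$, the statistic is at $0$ after $m$ or more slots without having reached $b$. Repeating this $\lceil n/m\rceil$ times, by the strong Markov property, gives $\mathbb P_\infty\{T_c\ge n\}\ge q^{\lceil n/m\rceil}$ for every $a>b$.

*Step 3: conditioning.* By Jensen's inequality,

$$\lambda^{\mathbb E_\infty[N_n\mid T_c\ge n]}\le\frac{\mathbb E_\infty[\lambda^{N_n}]}{\mathbb P_\infty\{T_c\ge n\}}\le e^{B\delta n}\,q^{-\lceil n/m\rceil}.$$

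Take logarithms, divide by $n$, and use $1/m\le4\delta/b$ and $\delta\le2\epsilon_1$. This gives

$$r(\Psi)\le\frac{2}{\ln\lambda}\Big(B+\frac4b\ln\frac1q\Big)\,\epsilon_1 .$$

The coefficient depends only on $\rho$ and $b$. ∎

## Appendix C: Proof of Theorem 2

The rate constraint holds because $\epsilon_1\in\mathcal E(b,\epsilon)$. The three steps below are valid for every $\epsilon_1\in(0,1]$.

*Step 1: false alarms.* Let $L_k=e^{Z_k}$ in uncensored slots and $L_k=e^{Y_k}$ in censored slots. Put $R_0=0$ and $R_k=(1+R_{k-1})L_k$. By (3), $R_k-k$ is a $\mathbb P_\infty$-martingale. By (2) and induction, $e^{s_k}\le\max\{1,R_k\}$, so $R_{T_c}\ge e^a$ when $T_c<\infty$. Optional stopping gives

$$\mathbb E_\infty[T_c]\ge\mathbb E_\infty\big[R_{\min\{T_c,n\}}\big]\ge e^a\,\mathbb P_\infty\{T_c\le n\}.$$

If $T_c$ is almost surely finite, letting $n\to\infty$ yields $\mathbb E_\infty[T_c]\ge e^a=\zeta$. Otherwise $\mathbb E_\infty[T_c]=\infty$.

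*Step 2: upper bound on the delay.* Take $c>0$ so large that $I_c=\mathbb E_1[\min\{Z_1,c\}]>0$. Since $S_j<a$ for $j<\tau$, Wald's identity gives

$$I_c\,\mathbb E_1[\min\{\tau,n\}]=\mathbb E_1\Bigg[\sum_{j=1}^{\min\{\tau,n\}}\min\{Z_j,c\}\Bigg]\le a+c.$$

Letting $n\to\infty$ and using (4),

$$d_L(T_c,\Psi)\le\frac{a+c}{I_c}+\frac H{1-\rho}.$$

The last term does not depend on $a$, and $I_c\uparrow I$ as $c\to\infty$. Hence $\limsup_{a\to\infty}d_L(T_c,\Psi)/a\le1/I$.

*Step 3: lower bound, following [12].* Let $(T,\Psi')$ be any policy with $\mathbb E_\infty[T]\ge\zeta$. Fix $\theta\in(0,1)$ and put $n=\lfloor\theta^2\ln\zeta/I\rfloor$, with $\zeta$ so large that $1\le n<\zeta/2$. There is a $\nu$ with $\mathbb P_\infty\{T\ge\nu\}>0$ and

$$\mathbb P_\infty\{T<\nu+n\mid T\ge\nu\}\le2n/\zeta .$$

Otherwise $\mathbb P_\infty\{T>jn\}\le(1-2n/\zeta)^j$ for all $j\ge0$, which would give $\mathbb E_\infty[T]\le\zeta/2$.

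On the first $\nu+n-1$ observations, the log-likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\infty$ is $Z_\nu+\cdots+Z_{\nu+n-1}$. The event $\{T\ge\nu\}$ is independent of this sum and has the same probability under both measures. Splitting according to whether the sum exceeds $\theta\ln\zeta$ gives

$$\mathbb P_\nu\{T<\nu+n\mid T\ge\nu\}\le\zeta^{\theta}\,\frac{2n}\zeta+\mathbb P_1\{S_n>\theta\ln\zeta\}.$$

Both terms tend to zero as $\zeta\to\infty$, the second by the law of large numbers, since $\theta\ln\zeta\ge nI/\theta$. Neither depends on the policy. Therefore, uniformly over all such policies,

$$d_L(T,\Psi')\ge\mathbb E_\nu[T-\nu+1\mid T\ge\nu]\ge n\,(1-o(1)).$$

As $\theta<1$ is arbitrary, the optimal value of Problem 1 is at least $(1-o(1))\ln\zeta/I$. By Steps 1 and 2, CuSum-AC is feasible and attains this bound. ∎

## References

[1] X. Ren, K. H. Johansson, D. Shi and L. Shi, "Quickest change detection in adaptive censoring sensor networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, 2018; arXiv:1503.04999.

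[2] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, 1971.

[4] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection in minimax settings," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013; arXiv:1211.3729.

[5] M. Woodroofe, *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

[6] T. Banerjee and V. V. Veeravalli, "Data-efficient minimax quickest change detection with composite post-change distribution," arXiv:1410.3450, 2014.

[7] X. Ren, K. H. Johansson and L. Shi, "Quickest change detection with observation scheduling," *IEEE Trans. Autom. Control*, vol. 62, no. 6, 2017.

[8] P. V. N. Lubenia and T. Banerjee, "Quickest change detection with cost-constrained experiment design," arXiv:2509.14186, 2025.

[9] P. V. N. Lubenia and T. Banerjee, "Robust quickest change detection with cost-efficient experiment design and unknown post-change model," arXiv:2610.16055, 2026.

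[10] M. Pollak, "Average run lengths of an optimal method of detecting a change in distribution," *Ann. Statist.*, vol. 15, no. 2, 1987.

[11] I. Kontoyiannis and S. P. Meyn, "Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes," *Electron. J. Probab.*, vol. 10, 2005.

[12] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, no. 7, 1998.
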